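\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\mathR}{\mathbb{R}}
\newcommand{\mathC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{Asynchronous Richardson iterations of fractional order:\\
Acceleration under fluctuating processor speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary linear asynchronous iterations for consistent systems $Ax=b$ with a given factorization $A=B^TB$. This covers symmetric diagonally dominant systems and least squares problems. Delays are bounded by $\tau$, and the speed of each process may fluctuate arbitrarily within a factor $R$. These bounds, the nominal speeds and a condition bound $\kappa$ are known {\em a priori}. The processes never wait, and they use no clocks, counters or time stamps. We construct Richardson iterations of order $\nu$ between one and two. For $\nu<1+\frac4\pi\arctan\frac1R$ they converge under every such schedule with time constant $O(\tau\kappa^{1/\nu})$, so no finite speed ratio prevents acceleration. For $R=1$ we obtain $O(\tau\sqrt\kappa\log\kappa)$. Conversely, consider the methods that apply a fixed linear filter to $Bx$ and update $x$ by a first order step. In this class the best worst-case exponent of $\kappa$ exceeds $1/2$ for every $R>1$ and tends to $1$ as $R\to\infty$. We also show that no stationary semi-iterative method in its usual form, of any order, is accelerated both at delay zero and at delay one.
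\end{abstract}

\section{Introduction}

In an asynchronous iteration, every processor repeats its update as often as it can, using whatever values have reached it. No time is lost at barriers, but nobody controls how old the data are or how many updates one processor makes while another makes one. Simple relaxation methods tolerate this well. Their cost, however, grows like the condition number $\kappa$, while synchronous second order Richardson and Chebyshev iterations need only about $\sqrt\kappa$ steps. For ill-conditioned problems, this loss can outweigh everything that is gained by removing the barriers.

The basic convergence theorem is due to Chazan and Miranker \cite{CM}: all asynchronous executions of $x\leftarrow Tx+c$ converge exactly when $\rho(|T|)<1$; see also \cite{BT,FS}. Chow, Frommer and Szyld \cite{CFS} applied it to the second order Richardson method
\begin{equation}\label{second:eq}
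x^{k+1}=x^k+\beta(x^k-x^{k-1})+(1+\beta)\alpha\,\bigl(c-(I-T)x^k\bigr)
\end{equation}
with $T\ge0$ and $\rho=\rho(T)<1$. For $\alpha=1$ their guarantee requires $\beta<(1-\rho)/(1+\rho)$, whereas acceleration needs $\beta$ close to $1$. In their experiments the optimal $\beta$ worked for a few threads, failed frequently for many, and suffered from load imbalance. They attributed this to a degree of asynchrony that they found hard to quantify. Their work raises two questions. Can a stationary iteration be provably accelerated under arbitrary bounded asynchrony? And which feature of the schedule limits the acceleration?

We address both questions for matrices $A=B^TB$. Say that an iteration has {\em time constant} $\Theta$ if its error at time $t$ is bounded by a multiple of $\exp(-t/\Theta)$. We describe a schedule by a lag $\tau$, which bounds delays and short-term irregularities, and by a ratio $R$, which bounds lasting changes in the speed of a process. Precise definitions are in Section~\ref{setting:sec}. Our results are as follows.
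\begin{itemize}
\item[(a)] Neither \eqref{second:eq} nor any other stationary semi-iterative method in the usual form can be accelerated both for delay $0$ and for delay $1$ (Theorem~\ref{barrier:thm}).
\item[(b)] Acceleration becomes possible if the memory of the method is attached to the rows of $B$ and spread over $O(\log\kappa)$ time scales. This gives iterations of fractional order $\nu$. If
\[
1<\nu<\nu_-(R):=1+\frac4\pi\arctan\frac1R ,
\]
their time constant is $O(\tau\kappa^{1/\nu})$ for every admissible schedule, with constants depending only on $\nu$ and $R$ (Theorem~\ref{main:thm}). If the lags differ from row to row, they enter through a weighted eigenvalue problem, so that a few slow rows need not set the pace.
\item[(c)] Among the methods that apply a fixed linear filter in the rows and update $x$ by a first order step, none has worst-case time constant of smaller order than $\kappa^{1/\nu_+(R)}$. The number $\nu_+(R)$ is explicit, is less than $2$ for every $R>1$, and tends to $1$ as $R\to\infty$ (Theorem~\ref{lower:thm}).
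\end{itemize}
In this class, then, bounded delays cost at most a factor proportional to their length, while speed fluctuations change the exponent of $\kappa$. All of this concerns iterations that repeat one fixed linear rule, with parameters chosen from {\em a priori} bounds. Processes that number their messages and wait for each other can of course emulate a synchronous method \cite{Awerbuch}.

Convergence rates for asynchronous first order solvers with random coordinate choices are given in \cite{ADG,CarsonMa}, and rates governed by local delays in \cite{EHM}. These rates are not accelerated. Asynchronous semi-iterative and momentum methods are studied further in \cite{PZH,WPC}. Accelerated rates are known for random coordinate choices with delays that are small relative to $n^{1/2}\kappa^{-1/4}$ \cite{HFY}, and for methods that extrapolate over the current delay \cite{FHL}. G\"urb\"uzbalaban et al.\ \cite{DREAM} recently obtained the rate $1/(\tau\sqrt\kappa)$ with constant parameters when the whole gradient has one fixed delay, and showed that the heavy ball and Nesterov methods cannot attain it. These three accelerated methods are formulated around one global sequence of iterates. Here, every process advances at its own unobserved, changing speed, and every link has its own changing delay.

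Several of our tools come from earlier work. Fractional order as a trade between speed and stability margin goes back to Bode \cite{Bode}. Sums of momentum terms appear in \cite{AggMo}, and fractional memory in distributed optimization in \cite{Frodo}. Closest to our construction is Yarotsky's corner gradient descent \cite{Yarotsky}, which uses rational approximations of an order between one and two to control sampling noise in a sequential method. The proof of (b) is a small gain argument \cite{Zames}, with delays treated as in \cite{KL}. The proof of (a) uses Bernstein's argument for separately analytic functions; see \cite{Siciak}. The proof of (c) combines the conformal mapping bound for semi-iterative methods \cite{ENV} with parametric resonance, which was identified for stochastic momentum methods in \cite{Banman}.

\section{The setting}\label{setting:sec}

We solve
\[
Ax=b,\qquad A=B^TB,\quad B\in\mathR^{m\times n},\quad b\in\operatorname{range}(A),
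\]
where $B$ has no zero row or column. The matrix $A$ may be singular. We write $|B|$ for the entrywise absolute value, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_D^2=x^TDx$. A {\em condition bound} is a number $\kappa$ such that, for some positive diagonal matrix $D_0$,
\begin{equation}\label{kappa:eq}
\bigl\||B|D_0^{-1/2}\bigr\|\le1\quad\text{and}\quad
\text{all positive eigenvalues of $D_0^{-1}A$ are at least $1/\kappa$.}
\end{equation}
Necessarily $\kappa\ge1$. If $A$ is a Stieltjes matrix and $v>0$ satisfies $Av\ge0$, then
\[
x^TAx=\sum_{i<j}|a_{ij}|v_iv_j\Bigl(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Bigr)^2+\sum_i\frac{(Av)_i}{v_i}x_i^2 .
\]
This gives a factor $B$ with at most two nonzeros per row. We may then take $D_0=2\diag(A)$ and $\kappa=2/(1-\rho)$, where $\rho$ is the spectral radius of the Jacobi matrix. For the finite difference Laplacian, $v$ is the vector of ones and $Bx$ is the vector of fluxes along the edges of the grid.

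There is one {\em process} for each column $i$ and one for each row $e$ of $B$. Column $i$ publishes a number $x_i$, row $e$ publishes a number $y_e$, and they read each other if $B_{ei}\ne0$. One thread may execute many processes. Process $p$ makes its $k$th update at time $t_p^k$, where $0=t_p^0<t_p^1<\cdots$, and we call the result its {\em version} $k$. A process always uses its own latest state.

We are given a {\em drift} $\vartheta\in[0,1)$, a {\em lag} $\tau_e$ for each row, and nominal periods $0<h_p\le\tau_p$. Here the lag of a column is $\tau_i=\min\{\tau_e:B_{ei}\neq0\}$, and we put $\tmax=\max_e\tau_e$. A schedule is {\em admissible} if
\begin{align}
&\bigl|t_p^{k'}-t_p^k-(k'-k)h_p\bigr|\le\vartheta(k'-k)h_p+\tau_p
&&\text{for all $p$ and } 0\le k<k', \label{speed:eq}\\
&t_{p'}^{r}<t_p^k\le t_{p'}^{r+1}+\tau_e
&&\text{if update $k$ of $p$ reads version $r$ of $p'$,} \label{delay:eq}
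\end{align}
where $e$ in \eqref{delay:eq} is the row among $p,p'$. Messages may be lost, reused or reordered, and the schedule may depend on the iterates. The {\em speed ratio} is
\[
R=\frac{1+\vartheta}{1-\vartheta}.
\]

The partially asynchronous model of \cite{BT} is a special case. If updates occur at integer instants and each process is updated at least once in any $R$ consecutive instants, then \eqref{speed:eq} holds with $h_p=(R+1)/2$ and speed ratio $R$. The drift also has a meaning in terms of the {\em range} reported in \cite{CFS}, the difference between the largest and the smallest number of updates. For equal nominal periods, $\vartheta=0$ keeps the range bounded, while $\vartheta>0$ lets it grow linearly in time.

\section{Second order Richardson and other semi-iterative methods}

We first show why the form of the iteration has to change. Consider $(I-T)x=c$, where $T$ has zero diagonal. Suppose that each unknown carries $L$ numbers, and that all data from other unknowns arrive $d$ steps late. A stationary semi-iterative method then reads
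\begin{equation}\label{semi:eq}
w^{k+1}=(C_0\otimes I)w^k+(C_1\otimes T)w^{k-d}+f\otimes c,\qquad x^k=(g^T\otimes I)w^k,
\end{equation}
with $C_0,C_1\in\mathR^{L\times L}$ and $f,g\in\mathR^L$. The coefficients may depend on a bound $\rho$ for $\rho(T)$, but not otherwise on $T$, and not on $d$. The method is {\em consistent} if $g^T(I-C_0-tC_1)^{-1}f=(1-t)^{-1}$ for $0<t\le\rho$. Iteration \eqref{second:eq} is an example with $L=2$.

\begin{theorem}\label{barrier:thm}
Let $8/9<\rho<1$ and let \eqref{semi:eq} be consistent. Then there are $d\in\{0,1\}$ and $t\in(0,\rho]$ such that, for $T=\left[\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right]$, the recurrence \eqref{semi:eq} has spectral radius at least $1-9(1-\rho)$.
\end{theorem}

\begin{proof}
Put $\mu=1-\rho$ and $F(t,t')=\det(t'I-tC_0-t^2C_1)$. By consistency, $g^T(I-C_0-tC_1)^{-1}f$ has a pole at $t=1$, so $F(1,1)=0$. If $F(t,t')=0$ and $tt'\ne0$, then $t'/t$ is a characteristic root of \eqref{semi:eq} in two situations: for $d=0$ when $t$ is an eigenvalue of $T$, and for $d=1$ when $t'$ is.

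Let $J=[1-3\mu,1-\mu]$. Let $E_r$ be the closed region bounded by the ellipse with foci at the ends of $J$ and major semiaxis $\mu(r+1/r)/2$. For $r_0=2+\sqrt3$, the point $1$ lies on the boundary of $E_{r_0}$, and the points of $E_{r_0^2}$ have modulus between $1-9\mu$ and $1+5\mu$. Thus $|t'/t|\ge1-9\mu$ on $(J\times E_{r_0^2})\cup(E_{r_0^2}\times J)$.

Suppose the theorem is false. Then $F$ has no zero on this set, and by compactness none on $(J\times E_{r^2})\cup(E_{r^2}\times J)$ for some $r>r_0$. Expand $1/F$ on $J\times J$ in products of Chebyshev polynomials. Cauchy's estimate in either variable bounds the coefficient with index $(j,k)$ by a constant times $r^{-2\max(j,k)}\le r^{-j-k}$. Hence the series converges to an analytic function in the interior of $E_r\times E_r$. Its product with $F$ equals $1$ on $J\times J$, and therefore at $(1,1)$. This contradicts $F(1,1)=0$.
\end{proof}

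The Jacobi method has convergence factor $\rho$. So, whatever its order, a method of the form \eqref{semi:eq} gains at most a constant factor in the worst case once the delay is uncertain by a single step.

\section{Richardson iteration of fractional order}

The second order method can also be written with its memory in the rows:
\begin{equation}\label{flux2:eq}
y^k=\beta y^{k-1}+(1-\beta)Bx^k,\qquad x^{k+1}=x^k+\alpha(b-B^Ty^k).
\end{equation}
This is a first order step for $x$ that uses a moving average of $Bx$. We replace the single average by a mixture of averages on many time scales.

Fix $\nu\in(1,\nu_-(R))$. Since $\nu_-(R)=2-\frac4\pi\arctan\vartheta$, this means that $1<\nu<2$ and $\vartheta\tan(\nu\pi/4)<1$. Let $D=\diag(d_i)$ be positive with
\begin{equation}\label{D:eq}
\sum_e\tau_e^\nu\,(|B|x)_e^2\le x^TDx\quad\text{for all }x\in\mathR^n .
\end{equation}
By the Cauchy--Schwarz inequality, $d_i=\sum_e\tau_e^\nu|B_{ei}|\sum_j|B_{ej}|$ is one choice. Let $0<\lambda\le\tmax^{-\nu}$ be a lower bound for the positive eigenvalues of $D^{-1}A$. Define
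\[
\eta=\frac{1-\vartheta\tan(\nu\pi/4)}2,\qquad
\Gamma=(1+\eta)\tan\frac{\nu\pi}4,\qquad
\varepsilon=\frac{\eta}{1000\,\Gamma},\qquad
\delta=\varepsilon\lambda^{1/\nu}.
\]
Then $0<\eta\le\frac12$, $\Gamma\ge1$, $\vartheta\Gamma\le1-\eta$ and $\delta\tmax\le\varepsilon$. The weights of the mixture come from the beta density $\varphi$ on $(0,1)$ in Euler's integral
\begin{equation}\label{beta:eq}
\int_0^1\frac{\varphi(v)\,dv}{1+sv}=(1+s)^{1-\nu}\quad(\re s\ge0),\qquad
\varphi(v)=\frac{\sin((\nu-1)\pi)}{\pi}\,v^{\nu-2}(1-v)^{1-\nu}.
\end{equation}
Put $v_\ell=(1+\eta)^{-\ell}$ and $\omega_\ell=\delta/v_\ell$, and let $L_e\ge0$ be the largest $\ell$ with $\omega_\ell\tau_e\le\varepsilon$. Set
\[
c_\ell=\int_{v_\ell}^{v_{\ell-1}}\varphi(v)\,dv\quad(\ell\ge1),\qquad
\bar c_e=1-\sum_{\ell=1}^{L_e}c_\ell .
\]
In row $e$, the index $\ell$ always runs from $1$ to $L_e$.

The {\em Richardson iteration of order $\nu$} consists of the following updates, where a hat marks a value read from another process:
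\begin{equation}\label{method:eq}
\begin{aligned}
\text{column $i$:}\quad & x_i\leftarrow x_i+\frac{h_i\delta}{\lambda d_i}\Bigl(b_i-\sum_eB_{ei}\hat y_e\Bigr);\\
\text{row $e$:}\quad & u_e\leftarrow\sum_jB_{ej}\hat x_j,\qquad
z_{e\ell}\leftarrow z_{e\ell}+h_e\omega_\ell(u_e-z_{e\ell}),\qquad
y_e\leftarrow\bar c_eu_e+\sum_\ell c_\ell z_{e\ell}.
\end{aligned}
\end{equation}
Initially $u_e=z_{e\ell}=y_e=(Bx^0)_e$. Let $x(t)$ be the vector of the latest values $x_i$ at time $t$.

\begin{theorem}\label{main:thm}
Let $1<\nu<\nu_-(R)$, and let the parameters be as above. For every admissible schedule, iteration \eqref{method:eq} converges to a solution $x^*$ of $Ax=b$, and
\[
\|x(t)-x^*\|_D\le\frac{50\,\Gamma^{1/2}}{\eta^{3/2}\lambda}\,\exp(-\gamma t)\,\|b-Ax^0\|_{D^{-1}},
\qquad
\gamma=\frac{\eta\delta}{32}=\frac{\eta^2\lambda^{1/\nu}}{32000\,\Gamma}.
\]
\end{theorem}

We record the case of a common lag before turning to the proof.

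\begin{corollary}\label{uniform:cor}
Let all $\tau_e$ equal $\tau$, let \eqref{kappa:eq} hold, and take $D=\tau^\nu D_0$ and $\lambda=\tau^{-\nu}/\kappa$. Then, for every admissible schedule,
\begin{equation}\label{uniform:eq}
\|x(t)-x^*\|_{D_0}\le50\,\Gamma^{1/2}\eta^{-3/2}\kappa\,\exp(-\gamma t)\,\|x^0-x^*\|_{D_0}.
\end{equation}
\begin{itemize}
\item[(i)] For fixed $R$ and $\nu\in(1,\nu_-(R))$, we have $1/\gamma=O(\tau\kappa^{1/\nu})$ and $L_e=O(\log\kappa)$, with constants depending only on $R$ and $\nu$.
\item[(ii)] If $\log\kappa\ge2$ and $\vartheta\le1/(3\log\kappa)$, then $\nu=2-1/\log\kappa$ gives $1/\gamma=O(\tau\sqrt\kappa\log\kappa)$ and $L_e=O(\log\kappa)$, with absolute constants.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{kappa:eq}, $\|b-Ax^0\|_{D_0^{-1}}\le\|x^0-x^*\|_{D_0}$. Also $(1+\eta)^{L_e}\le\kappa^{1/\nu}$. This gives \eqref{uniform:eq} and (i). In (ii), $\tan(\nu\pi/4)\le\frac4\pi\log\kappa$, so $\eta\ge\frac14$ and $\Gamma\le2\log\kappa$. Moreover $\kappa^{1/\nu}\le\exp(1/3)\sqrt\kappa$.
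\end{proof}

We will compare the iteration with a differential equation $w'+Kw=0$. Both drift and delays perturb this equation by a multiple of $w'$, so we need a good bound for the response of $w'$ to a perturbation.

\subsection{Three lemmas}

Let $a_\ell=(c_\ell\omega_\ell)^{1/2}$, $W_e=\sum_\ell a_\ell^2$, $S=(\lambda D/\delta)^{1/2}$ and $G=BS^{-1}$. The positive eigenvalues of $G^TG$ are at least $\delta$. The response of row $e$ at frequency $\omega>0$ is $P_e(\omega)-\ii Q_e(\omega)$, where
\[
P_e(\omega)=\bar c_e+\sum_\ell\frac{a_\ell^2\,\omega_\ell}{\omega_\ell^2+\omega^2},\qquad
Q_e(\omega)=\sum_\ell\frac{a_\ell^2\,\omega}{\omega_\ell^2+\omega^2}.
\]

\begin{lemma}\label{filter:lem}
For all $\omega>0$ and $x\in\mathR^n$,
\begin{gather}
Q_e(\omega)\le\min\Bigl\{(1+\eta)\tan\frac{(\nu-1)\pi}2,\ \frac\omega\delta\Bigr\}\,P_e(\omega),\label{phase:eq}\\
\sum_e\bar c_e\tau_e(|G|x)_e^2\le4\varepsilon\|x\|^2,\qquad
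\sum_eW_e\tau_e^2(|G|x)_e^2\le8\varepsilon^2\|x\|^2.\label{size:eq}
\end{gather}
\end{lemma}

\begin{proof}
Let $\underline v=v_\ell$ for $v\in[v_\ell,v_{\ell-1})$ with $\ell\le L_e$, and let $\underline v=0$ for $v<v_{L_e}$. With $s=\omega/\delta$,
\[
P_e=\int_0^1\frac{\varphi(v)\,dv}{1+s^2\underline v^2},\qquad
Q_e=\int_0^1\frac{s\underline v\,\varphi(v)\,dv}{1+s^2\underline v^2}.
\]
Since $\underline v\le1$, we have $Q_e\le sP_e$. Moreover, $\underline v$ is either zero or lies between $v/(1+\eta)$ and $v$. So \eqref{beta:eq} gives $P_e\ge\re(1+\ii s)^{1-\nu}$ and $Q_e\le-(1+\eta)\im(1+\ii s)^{1-\nu}$. This proves \eqref{phase:eq}.

Let $\Omega=1/v_{L_e}$, so that $\delta\Omega\tau_e\le\varepsilon<2\delta\Omega\tau_e$. By \eqref{beta:eq},
\[
\int_0^1\min\Bigl\{1,\frac1{\Omega v}\Bigr\}\varphi(v)\,dv\le2\int_0^1\frac{\varphi(v)\,dv}{1+\Omega v}\le2\Omega^{1-\nu}.
\]
Thus $\bar c_e\le2\Omega^{1-\nu}$. Since $\omega_\ell\le2\delta/v$ on $[v_\ell,v_{\ell-1}]$, we also get $W_e\le4\delta\Omega\cdot\Omega^{1-\nu}$. Now
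$\Omega^{1-\nu}\le2(\lambda^{1/\nu}\tau_e)^{\nu-1}=2\varepsilon(\lambda/\delta)\tau_e^{\nu-1}$, and therefore
\[
\bar c_e\tau_e\le4\varepsilon(\lambda/\delta)\tau_e^\nu,\qquad W_e\tau_e^2\le8\varepsilon^2(\lambda/\delta)\tau_e^\nu .
\]
Applying \eqref{D:eq} to $S^{-1}x$ gives \eqref{size:eq}.
\end{proof}

For $w=(X,Z)$ with $X\in\mathC^n$ and $Z=(Z_{e\ell})$, define the real matrix $K$ by
\[
Kw=\bigl(G^Ty,\ (\omega_\ell Z_{e\ell}-a_\ell u_e)_{e,\ell}\bigr),\qquad
\text{where } u=GX,\quad y_e=\bar c_eu_e+\sum_\ell a_\ell Z_{e\ell}.
\]
We have $\re w^*Kw=\sum\bar c_e|u_e|^2+\sum\omega_\ell|Z_{e\ell}|^2\ge0$. Both $K$ and $K^T$ vanish on $\ker G\times\{0\}$. The orthogonal complement $V$ of this space therefore contains the range of $K$.

The next lemma is the source of the formula for $\nu_-(R)$.

\begin{lemma}\label{resolvent:lem}
For all real $\omega$,
\[
|\omega|\,\|w\|\le\Gamma\,\|(\ii\omega+K)w\|\ \text{ for all } w,\qquad
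\delta\,\|w\|\le8\,\|(\ii\omega+K)w\|\ \text{ for } w\in V.
\]
\end{lemma}

\begin{proof}
Write $(\ii\omega+K)w=(f,g)$, that is,
\[
f=\ii\omega X+G^Ty,\qquad g_{e\ell}=(\omega_\ell+\ii\omega)Z_{e\ell}-a_\ell u_e .
\]
Since $K$ is real, we may assume $\omega\ge0$. First let $\omega>0$. Let $q$ be the minimum in \eqref{phase:eq}, and put
\[
\theta=\bigl(q+\sqrt{1+q^2}\,\bigr)^{-1},\qquad\tilde\omega=\omega\sqrt{1-\theta^2}.
\]
Then $2\theta q=1-\theta^2$, and $Q_e(\tilde\omega)\le qP_e(\tilde\omega)$ by \eqref{phase:eq}. Define
\[
Y_{e\ell}=Z_{e\ell}-\frac{a_\ell(\omega_\ell-\ii\omega)}{\omega_\ell^2+\tilde\omega^2}\,u_e,\qquad
J_e=\sum_\ell\frac{a_\ell^2}{\omega_\ell^2+\tilde\omega^2}=\frac{Q_e(\tilde\omega)}{\tilde\omega},
\]
and nonnegative numbers $\xi,\zeta,\tilde g,\Pi$ by
\[
\xi=\omega\|X\|,\quad\zeta^2=\omega^2\sum_eJ_e|u_e|^2,\quad
\tilde g^2=\sum_{e,\ell}(\omega_\ell^2+\tilde\omega^2)|Y_{e\ell}|^2,\quad
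\Pi=\omega\sum_eP_e(\tilde\omega)|u_e|^2 .
\]
Completing the square in each $Z_{e\ell}$ gives the identity
\begin{equation}\label{square:eq}
\|g\|^2-\theta^2\omega^2\|Z\|^2=\tilde g^2-\theta^2\zeta^2 .
\end{equation}
Next, $y_e=(P_e(\tilde\omega)-\ii\omega J_e)u_e+\sum_\ell a_\ell Y_{e\ell}$, so that
\[
\omega X^*f=\Pi+\ii(\xi^2-\zeta^2)+\omega\sum_{e,\ell}a_\ell\bar u_eY_{e\ell}.
\]
The last term has modulus at most $\zeta\tilde g$. The bound on $Q_e(\tilde\omega)$ gives $\sqrt{1-\theta^2}\,\Pi\ge(1-\theta^2)\zeta^2/q=2\theta\zeta^2$. Consequently
\[
\theta(\xi^2+\zeta^2)\le\theta(\xi^2-\zeta^2)+\sqrt{1-\theta^2}\,\Pi
\le\bigl|\Pi+\ii(\xi^2-\zeta^2)\bigr|\le\xi\|f\|+\zeta\tilde g .
\]
By the Cauchy--Schwarz inequality, $\theta^2(\xi^2+\zeta^2)\le\|f\|^2+\tilde g^2$. Together with \eqref{square:eq}, this yields
\[
\omega\|w\|\le\bigl(q+\sqrt{1+q^2}\,\bigr)\|(f,g)\| .
\]
Since $\tan x+\sec x=\tan(\pi/4+x/2)$, the factor on the right is at most $\Gamma$. This is the first assertion. The factor is also at most $1+2\omega/\delta$, which gives the second assertion for $\omega\ge\delta/6$.

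Now let $\omega=0$ and $w\in V$. Then $Z_{e\ell}=(a_\ell u_e+g_{e\ell})/\omega_\ell$ and $y_e=u_e+\sum_\ell a_\ell g_{e\ell}/\omega_\ell$. We have $\sum_\ell a_\ell^2/\omega_\ell^2\le1/\delta$ and $\|X\|\le\delta^{-1/2}\|u\|$. From $X^*f=u^*y$ we obtain $\|u\|\le\delta^{-1/2}(\|f\|+\|g\|)$, and hence
\[
\delta\|X\|\le\|f\|+\|g\|,\qquad\delta\|Z\|\le\|f\|+2\|g\| .
\]
So $\delta\|w\|\le3\|Kw\|$. The triangle inequality now gives the second assertion for $0\le\omega\le\delta/6$.
\end{proof}

For functions on $[0,t_1]$ we use the norm $\|f\|_\gamma^2=\int_0^{t_1}\exp(2\gamma t)\|f(t)\|^2dt$, with $\gamma=\eta\delta/32$.

\begin{lemma}\label{gain:lem}
If $w$ is Lipschitz on $[0,t_1]$ and $f=w'+Kw$, then
\[
\|w'\|_\gamma\le\frac{\Gamma+\eta/4}{1-\eta/4}\,\|f\|_\gamma+3\Bigl(\frac\Gamma\delta\Bigr)^{1/2}\|Kw(0)\| .
\]
\end{lemma}

\begin{proof}
Extend $f$ by zero for $t>t_1$. On $[0,t_1]$,
\[
w'(t)=f(t)-\int_0^tK\exp(-(t-t')K)f(t')\,dt'-\exp(-tK)Kw(0).
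\]
On $V$, the resolvent $N=(\ii\omega+K)^{-1}$ satisfies $\|N\|\le\min\{8/\delta,\Gamma/|\omega|\}$ by Lemma~\ref{resolvent:lem}. The eigenvalues of $K$ on $V$ have nonnegative real part, and hence real part at least $\delta/8>\gamma$. We may therefore use Plancherel's theorem on the line $s=-\gamma+\ii\omega$.

On $V$ we have $(s+K)^{-1}=N(I-\gamma N)^{-1}$ with $\gamma\|N\|\le\eta/4$. The terms containing $f$ have transfer function $s(s+K)^{-1}$. It is the identity on $V^\perp$ and has norm at most $(\Gamma+\eta/4)/(1-\eta/4)$ on $V$. Since $Kw(0)\in V$ and $\eta\le\frac12$, the squared norm of the last term is at most
\[
\frac1{2\pi}\Bigl(\frac87\Bigr)^2\int_{\mathR}\min\Bigl\{\frac8\delta,\frac\Gamma{|\omega|}\Bigr\}^2d\omega\;\|Kw(0)\|^2
\le\frac{9\Gamma}\delta\|Kw(0)\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main:thm}}

{\em Step 1: reference times.} For a process $p$, let $\Delta^k=t_p^k-kh_p$ and $\tilde\Delta^k=\inf_{l\ge0}(\Delta^l+\vartheta h_p|k-l|)$. By \eqref{speed:eq}, $\Delta^k-\tau_p\le\tilde\Delta^k\le\Delta^k$. Also $|\tilde\Delta^k-\tilde\Delta^{k-1}|\le\vartheta h_p$. Thus $\sigma_p^k=kh_p+\tilde\Delta^k-\tilde\Delta^0$ satisfies
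\[
\sigma_p^0=0,\qquad|\sigma_p^k-t_p^k|\le\tau_p,\qquad
\sigma_p^k-\sigma_p^{k-1}=(1+\vartheta_p^k)h_p\le2\tau_p\quad\text{with }|\vartheta_p^k|\le\vartheta .
\]
If update $k$ of $p$ reads version $r$ of $p'$, then \eqref{delay:eq} gives $-5\tau_e\le\sigma_{p'}^r-\sigma_p^k\le2\tau_e$. Hence
\begin{equation}\label{near:eq}
|\sigma_{p'}^r-t|\le5\tau_e\quad\text{for }t\in[\sigma_p^{k-1},\sigma_p^k].
\end{equation}

{\em Step 2: the perturbed equation.} Fix a solution $\tilde x$ of $Ax=b$. Put $X=S(x-\tilde x)$ and $Z_{e\ell}=(c_\ell/\omega_\ell)^{1/2}(z_{e\ell}-(B\tilde x)_e)$. Assign version $k$ of process $p$ to the time $\sigma_p^k$ and interpolate linearly. This defines $w(t)=(X(t),Z(t))$. For $t\in(\sigma_p^{k-1},\sigma_p^k)$, with $p=i$ and $p=e$ respectively, the updates \eqref{method:eq} become
\begin{align*}
(1+\vartheta_i^k)X_i'(t)&=-\sum_eG_{ei}\Bigl(\bar c_e\sum_jG_{ej}X_j(\hat t\,)+\sum_\ell a_\ell Z_{e\ell}(\hat t\,)\Bigr),\\
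(1+\vartheta_e^k)Z_{e\ell}'(t)&=a_\ell\sum_jG_{ej}X_j(\hat t\,)-\omega_\ell Z_{e\ell}(\sigma_e^{k-1}).
\end{align*}
Here $\hat t\ge0$ is the reference time of the version used, and it may differ from term to term. The values $X_j(\hat t\,)$ in the first line have passed through row $e$, so \eqref{near:eq} is applied twice to them. In all terms, $|\hat t-t|\le10\tau_e$.

Write $[F]=F(\hat t\,)-F(t)$. The components of $f=w'+Kw$ are
\begin{equation}\label{f:eq}
\begin{aligned}
f_i&=-\vartheta_i^kX_i'-\sum_{e,j}G_{ei}\bar c_eG_{ej}[X_j]-\sum_{e,\ell}G_{ei}a_\ell[Z_{e\ell}],\\
f_{e\ell}&=\bigl(-\vartheta_e^k+\omega_\ell(t-\sigma_e^{k-1})\bigr)Z_{e\ell}'+a_\ell\sum_jG_{ej}[X_j].
\end{aligned}
\end{equation}

{\em Step 3: a finite horizon.} It can happen that $\hat t>t$. To close the estimate on a finite interval, we fix $t_0$ and modify the execution. Every update with $t_p^k>t_0$ now reads, from each neighbor $p'$, the last version $r$ with $\sigma_{p'}^r\le\sigma_p^{k-1}$. The modified execution is well defined: perform the updates with $t_p^k\le t_0$ in their original order, and then the others in the order of their reference times.

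Both \eqref{near:eq} and \eqref{f:eq} remain valid, and $w$ is unchanged on $[0,t_0-3\tmax]$. For $t>t_0+6\tmax$, all reads involved in \eqref{f:eq} are modified ones, so $\hat t\le t$. With $t_1=t_0+16\tmax$, it follows that $\hat t\in[0,t_1]$ whenever $t\in[0,t_1]$.

{\em Step 4: the size of $f$.} The quantity $|[F](t)|$ is at most the integral of $|F'|$ over $[t-10\tau_e,t+10\tau_e]\cap[0,t_1]$. Young's inequality for convolutions and $\gamma\tau_e\le\varepsilon$ give
\[
\|[F]\|_\gamma\le20\tau_e\exp(10\gamma\tau_e)\|F'\|_\gamma\le25\tau_e\|F'\|_\gamma .
\]
Let $\mathbf x$ and $\mathbf z$ be the vectors with entries $\|X_j'\|_\gamma$ and $(\sum_\ell\|Z_{e\ell}'\|_\gamma^2)^{1/2}$. By the triangle inequality and \eqref{size:eq}, the three sums in \eqref{f:eq} have norms at most
\begin{align*}
25\,\bigl\||G|^T\diag(\bar c_e\tau_e)|G|\,\mathbf x\bigr\|&\le100\,\varepsilon\|X'\|_\gamma,\\
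25\,\bigl\||G|^T\diag(W_e^{1/2}\tau_e)\,\mathbf z\bigr\|&\le71\,\varepsilon\|Z'\|_\gamma,\\
25\,\bigl\|\diag(W_e^{1/2}\tau_e)|G|\,\mathbf x\bigr\|&\le71\,\varepsilon\|X'\|_\gamma .
\end{align*}
The last two sums lie in different blocks of $f$, so together they contribute at most $71\varepsilon\|w'\|_\gamma$. The remaining terms contribute at most $(\vartheta+2\varepsilon)\|w'\|_\gamma$. Therefore
\begin{equation}\label{small:eq}
\|f\|_\gamma\le(\vartheta+200\varepsilon)\|w'\|_\gamma .
\end{equation}

{\em Step 5: conclusion.} From $\vartheta\Gamma\le1-\eta$ and $1000\,\varepsilon\Gamma=\eta$ we get
\[
(\vartheta+200\varepsilon)\,\frac{\Gamma+\eta/4}{1-\eta/4}\le\frac{1-\eta/2}{1-\eta/4}\le1-\frac\eta4 .
\]
Lemma~\ref{gain:lem} and \eqref{small:eq} thus give
\begin{equation}\label{energy:eq}
\|w'\|_\gamma\le\frac{12}\eta\Bigl(\frac\Gamma\delta\Bigr)^{1/2}\|Kw(0)\| .
\end{equation}
Letting $t_0\to\infty$, we obtain \eqref{energy:eq} on $[0,\infty)$ for the original execution. Hence $w'$ is integrable and $w$ has a limit. Passing to the limit in \eqref{method:eq} shows that $z_{e\ell}$ and $y_e$ tend to $(Bx^*)_e$, where $x^*=\lim x(t)$, and that $Ax^*=b$.

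The version of $x_i$ that is current at time $t$ has reference time at least $t-3\tmax$. Integrating $X_i'$ from that time and using the Cauchy--Schwarz inequality, we find
\[
\|x(t)-x^*\|_D\le\Bigl(\frac\delta\lambda\Bigr)^{1/2}\frac{\exp(-\gamma(t-3\tmax))}{\sqrt{2\gamma}}\,\|w'\|_\gamma .
\]
By the initialization, $Kw(0)=(S^{-1}(Ax^0-b),0)$, which has norm $(\delta/\lambda)^{1/2}\|b-Ax^0\|_{D^{-1}}$. Inserting \eqref{energy:eq} gives the asserted bound, with the numerical factor $48\exp(3\gamma\tmax)\le50$. \qed

\medskip
The rate $\gamma$ also holds for arbitrary initial values of $u$, $z$ and $y$. Such values only change $Kw(0)$ and add a fixed, compactly supported term to $f$.

\section{A limit on the order}

We now show that the dependence of the exponent on $R$ cannot be removed by a better filter. In this section all nominal periods and lags equal $1$. A {\em flux method} has the updates
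\[
x_i\leftarrow x_i+\alpha\Bigl(b_i-\sum_eB_{ei}\hat y_e\Bigr),\qquad
z_e\leftarrow Ez_e+F\sum_jB_{ej}\hat x_j,\qquad y_e=Hz_e ,
\]
with $\alpha>0$, $E\in\mathR^{L\times L}$, $F\in\mathR^{L\times1}$ and $H\in\mathR^{1\times L}$. Its transfer function $M(\zeta)=\zeta H(\zeta I-E)^{-1}F$ is required to satisfy $M(1)=1$. The size $L$ and the coefficients may depend on $\kappa$ and $R$ in any way, but not otherwise on $B$. Both \eqref{flux2:eq} and the iteration of Corollary~\ref{uniform:cor} with $D_0=I$ are flux methods.

The {\em worst-case factor} of a flux method is the supremum of $\limsup_{k\to\infty}\|Bx(k)\|^{1/k}$ for $b=0$. The supremum is taken over all $B$ satisfying \eqref{kappa:eq} with $D_0=I$, all initial states, and all admissible schedules. For $R>1$ define
\[
\nu_+(R)=1+\frac{2\chi}\pi,\qquad\text{where }\chi\in(0,\pi/2)\text{ solves }\tan\chi-\chi=\frac\pi{R-1}.
\]

\begin{theorem}\label{lower:thm}
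Let $R>1$ and $\kappa>2$. Every flux method has worst-case factor at least $1-2(2/\kappa)^{1/\nu_+(R)}$.
\end{theorem}

The proof uses matrices of rank two, and schedules in which every read is current and only the columns change speed. The idea is that a rotating pattern of speeds makes a real eigenvalue of $A$ act like a complex one.

\begin{proof}
Let $r$ be the worst-case factor. We may assume $r<1$. Fix $\nu\in(\nu_+(R),2)$ and put $\psi=(2-\nu)\pi/2$ and $s_\pm=1/(1\mp\vartheta)$.

{\em The schedules.} Identify $\mathR^2$ with $\mathC$. Let $N\ge3$, $J\ge1$ and $\mu\in[1/\kappa,1/2]$. Let $B$ have two rows, and let its columns be $J$ copies of each of the vectors $(2\mu/NJ)^{1/2}\,\epsilon_j$, where $\epsilon_j=\exp(2\pi\ii j/N)$ and $1\le j\le N$. Then $BB^T=\mu I$ and $\|B\|_F\le1$, so \eqref{kappa:eq} holds.

The rows update at the integer times. Choose speeds $s_{jk}\in[s_-,s_+]$ that are multiples of $1/J$. Let copy $l\in\{1,\dots,J\}$ of column $j$ update whenever
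\[
\frac{l-1/2}J+\int_0^ts_{j,\lfloor t'\rfloor}\,dt'
\]
reaches an integer. The time between two updates of a column lies in $[1-\vartheta,1+\vartheta]$, and the first update occurs by time $1+\vartheta$. With current reads, the schedule is admissible. No column updates at an integer time, and the copies of column $j$ make exactly $Js_{jk}$ updates during $(k,k+1)$. Thus $u^k=Bx(k)$ satisfies
\begin{equation}\label{planar:eq}
u^{k+1}=u^k-\frac{\alpha\mu}N\sum_{j=1}^Ns_{jk}\bigl(y^k+\epsilon_j^2\,\overline{y^k}\bigr),\qquad
z^{k+1}=Ez^k+Fu^{k+1},\qquad y^k=Hz^k .
\end{equation}

{\em The effective eigenvalues.} If $y^k$ has argument $\theta_k$, the first equation reads $u^{k+1}=u^k-\alpha\mu gy^k$ with
\[
g=\frac1N\sum_js_{jk}\bigl(1+\epsilon_j^2\exp(-2\ii\theta_k)\bigr).
\]
Allow, for the moment, all real speeds in $[s_-,s_+]$. The possible values of $g$ form a convex set. As $N\to\infty$, its support function converges, as a Riemann sum, to that of
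\[
\mathcal G=\Bigl\{\frac1{2\pi}\int_0^{2\pi}s(\theta)(1+\exp(\ii\theta))\,d\theta:\ s_-\le s(\theta)\le s_+\Bigr\}.
\]
So, for a given $\theta_k$, every interior point of $\mathcal G$ is attained for all large $N$.

The set $\mathcal G$ is convex, lies in the open right half plane, is symmetric about the real axis, and contains $[s_-,s_+]$. Taking $s=s_+$ where $\sin(\theta-\psi)>\sin\psi$ and $s=s_-$ elsewhere gives a point $g$ with
\[
\im\bigl(g\exp(-\ii\psi)\bigr)=\frac{s_-\sin\psi}\pi\Bigl((R-1)\bigl(\cot\psi-\tfrac\pi2+\psi\bigr)-\pi\Bigr).
\]
This is positive because $\pi/2-\psi>\chi$. Hence $\mathcal G$ has an interior point $g_0$ with $\arg g_0>\psi$, and the segment from $\bar g_0$ to $g_0$ lies in the interior of $\mathcal G$. Put $\Lambda_1=\re g_0/\kappa$ and $\Lambda_2=\re g_0/2$, and consider the open lens
\[
\mathcal L=\Bigl\{\Lambda:\ \Bigl|\arg\frac{\Lambda-\Lambda_1}{\Lambda_2-\Lambda}\Bigr|<\psi\Bigr\}.
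\]
Its points satisfy $|\arg\Lambda|<\psi$ and $\Lambda_1<\re\Lambda<\Lambda_2$. Each of them is therefore a product $\mu g$ with $\mu\in[1/\kappa,1/2]$ and $g$ interior to $\mathcal G$.

{\em The omitted values.} Let $\Phi(\zeta)=(1-\zeta)/(\alpha M(\zeta))$. This rational function has $\Phi(1)=0$ and $\Phi(\infty)=\infty$. We claim that $\Phi(\zeta)\notin\mathcal L$ for $|\zeta|>r$.

Suppose otherwise. After a small change of $\zeta$, we may assume that $\zeta^p>0$ for some integer $p\ge1$, and that no eigenvalue of $E$ has modulus $|\zeta|$. Write $\Phi(\zeta)=\mu g$ as above, and put
\[
u^k=\zeta^k,\qquad z^k=\zeta^{k+1}(\zeta I-E)^{-1}F,\qquad y^k=M(\zeta)\zeta^k .
\]
The argument of $y^k$ has period $p$. For large $N$ we can thus choose real speeds, $p$-periodic in $k$, that produce the value $g$ at every step. With these speeds the sequences above solve \eqref{planar:eq}. So the real-linear map that advances \eqref{planar:eq} by $p$ steps has the eigenvalue $|\zeta|^p$.

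Replace the finitely many speeds by nearby rational numbers in $[s_-,s_+]$, and let $J$ be a common denominator. The map still has an eigenvalue whose modulus exceeds $r^p$ and differs from the moduli of the eigenvalues of $E^p$. In the corresponding solution of the complexified recurrence, $u$ cannot vanish identically. Its real or its imaginary part is an admissible execution with $\limsup\|u^k\|^{1/k}>r$. This contradiction proves the claim.

{\em The Schwarz lemma.} Since $\Phi$ is an open map, it also omits the closure of $\mathcal L$ on $|\zeta|>r$. The function
\[
U(\Lambda)=\Bigl(\frac{\Lambda_1-\Lambda}{\Lambda_2-\Lambda}\Bigr)^{1/\nu}
\]
maps the exterior of $\mathcal L$ to the right half plane, because $\pi-\psi=\nu\pi/2$. Also $U(\infty)=1$ and $U(0)=(2/\kappa)^{1/\nu}$. Hence $(1-U\circ\Phi)/(1+U\circ\Phi)$ is analytic and bounded by $1$ on $|\zeta|>r$, and vanishes at infinity. The Schwarz lemma at $\zeta=1$ gives
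\[
r\ge\frac{1-U(0)}{1+U(0)}\ge1-2(2/\kappa)^{1/\nu}.
\]
Letting $\nu$ decrease to $\nu_+(R)$ completes the proof.
\end{proof}

\section{Discussion}

By Corollary~\ref{uniform:cor} and Theorem~\ref{lower:thm}, the infimum of the exponents of $\kappa$ that flux methods attain lies between $1/\nu_+(R)$ and $1/\nu_-(R)$. Table~\ref{exponent:tab} gives some values. As $R\to1$,
\[
2-\nu_-(R)\sim\frac2\pi(R-1),\qquad2-\nu_+(R)\sim\frac2{\pi^2}(R-1).
\]
The loss of order is therefore linear in the speed fluctuation, and the two bounds determine its slope within a factor $\pi$. As $R\to\infty$, we have $\nu_--1\sim4/(\pi R)$ and $\nu_+-1\sim\frac2\pi(3\pi/R)^{1/3}$. Some acceleration survives at every finite speed ratio, and the gain in the exponent disappears in the limit.

\begin{table}[htb]
\centering
\caption{Bounds for the best exponent of $\kappa$ among flux methods, rounded to two digits.}
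\label{exponent:tab}
\smallskip
\begin{tabular}{lcccc}
\hline
speed ratio $R$ & 1.2 & 2 & 4 & 10\\
\hline
upper bound $1/\nu_-(R)$ & 0.53 & 0.63 & 0.76 & 0.89\\
lower bound $1/\nu_+(R)$ & 0.51 & 0.54 & 0.58 & 0.64\\
\hline
\end{tabular}
\end{table}

Only lasting changes of speed count towards $R$. Independent fluctuations average out, even when they are large, and can be absorbed into the lag.

\begin{corollary}\label{random:cor}
Let $\log\kappa\ge2$. Suppose that, for each process, the durations $t_p^k-t_p^{k-1}$ are independent, have mean $1$, and lie in $(0,\tau_0]$. Suppose also that \eqref{delay:eq} holds with lag $\tau_0$. Run the iteration of Corollary~\ref{uniform:cor}(ii) with $h_p=1$, $\vartheta=1/(3\log\kappa)$ and some $\tau\ge\tau_0$. Then, for each $t\ge\tau$, with probability at least $1-10(m+n)\,t\exp(-8\vartheta\tau/\tau_0^2)$, the bound \eqref{uniform:eq} holds at time $t$ for some solution $x^*$.
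\end{corollary}

\begin{proof}
Fix $p$ and $k$, and let $s=8\vartheta/\tau_0^2$. By Hoeffding's lemma, the two sequences $\exp(\pm s(t_p^{k+l}-t_p^k-l)-s\vartheta l)$, $l\ge0$, are supermartingales. By the maximal inequality, \eqref{speed:eq} fails for some $k'$ with probability at most $2\exp(-s\tau)$. Take the union over all $p$ and all $k<k_0=\lfloor4t\rfloor+1$. Outside this event, $t_p^{k_0}>t$ for every $p$. Continue each process after update $k_0$ with unit durations, and make all reads after time $t$ current. The resulting schedule is admissible and has the same $x(t)$.
\end{proof}

For failure probability $p_0$, it suffices to take $\tau$ of order $\tau_0^2\log\kappa\,\log((m+n)t/p_0)$. The time constant is then $\tau_0^2\sqrt\kappa$ up to logarithmic factors.

Theorem~\ref{main:thm} can also improve on methods that wait. Take the five-point Dirichlet Laplacian on an $N\times N$ grid, with $\vartheta=0$ and $\nu=2-1/\log N$. Let all lags equal $1$, except that one row has period and lag $\tau_*$, where $1\le\tau_*\le N/\sqrt{\log N}$. Only two entries of $D$ are affected. Since $x_i^2\le(A^{-1})_{ii}\,x^TAx$ and $(A^{-1})_{ii}=O(\log N)$, we have $x^TDx\le O(N^2)\,x^TAx$. The time constant is therefore $O(N\log N)$, as it would be without the slow row. A second order Richardson iteration that waits for this row in every step has a time constant of order $\tau_*N$, which can be nearly $N^2$.

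\section{Conclusion}

For systems with a given factorization $A=B^TB$, and with known bounds on the spectrum, the lags and the speed ratio, a stationary linear asynchronous iteration can be accelerated under every admissible schedule. Our construction changes second order Richardson in two ways. It keeps the memory with the fluxes, and it lowers the order by an amount determined by the speed ratio. Among flux methods, some such loss of order is unavoidable, so the speed ratio is a quantitative degree of asynchrony for this class.

The results have limits. The exact exponent between $1/\nu_+$ and $1/\nu_-$ remains open. The lower bound uses singular matrices, and it does not cover methods that keep additional memory in both rows and columns. We make no claim for unbounded delays, or for matrices without a usable factor $B$. Finally, the constants in Theorem~\ref{main:thm} were chosen to keep the proof short and are very conservative. We have not tested the method numerically, and practical parameter values remain to be found.

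\end{document}
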